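# On static sample-and-hold control with prescribed performance and unknown input gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data tracking is studied for nonlinear systems of any known relative degree $r\ge2$ with stable internal dynamics. The controller applies one fixed function to the norm of the current error sample and holds the result. It has no past samples, no internal state and no explicit time dependence. The input gain may be any invertible matrix that is uniformly continuous in time and state and has known bounds on its singular values. For initial values close to the reference, a smooth bounded function achieves prescribed performance under sufficiently fast sampling. For scalar systems with state-independent gain, a discontinuous function yields an exponential input-to-state estimate from every initial value. In particular, for each $\rho\ge1$ a single law $u=\kappa(|y(t_k)|)$ globally exponentially stabilises $y^{(r)}=gu$ for all constants $1\le|g|\le\rho$. An explicit example is given.

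## 1. Introduction

The output $y$ of an uncertain system of relative degree $r\ge2$ is to track a reference $y_{\rm ref}$. With $e=y-y_{\rm ref}$, the requirements are:

1. the error stays inside a prescribed funnel;
2. only samples at the times $t_k=k\tau$ are measured, no derivatives are available, and the input is held between samples;
3. the held input is a fixed function of the single number $\|e(t_k)\|$;
4. the control directions are unknown, and the gain is known only up to an arbitrarily large factor.

Requirement 1 is the subject of funnel control and prescribed performance control, see Berger et al. (2021) and Bechlioulis and Rovithakis (2014). Derivative measurements can be traded for controller states by filters and pre-compensators (Ilchmann et al., 2007; Berger and Reis, 2018; Schaa and Berger, 2026).

Concerning requirement 2, Lanza et al. (2024) treat zero-order hold with sampled derivatives. For $r=2$ and sign-definite gain, Lanza (2024) replaces the derivative by the difference of two consecutive samples. Paul and Jagtap (2026) use a difference quotient in continuous time. Finite-difference feedback for higher order is studied by Levant (2007) and Karafyllis (2008), where the number of stored samples grows with the order. This raises the question of whether the stored sample in Lanza's controller, or any other memory, is needed.

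The closest work on requirement 3 is that of Aeyels and Willems (1992) and Artstein and Weiss (2005). They control discrete-time or sampled linear systems by laws $u_k=\gamma_ky_k$. These store no samples, but they need the step number $k$, the signed output and a model of the plant. Artstein (1996) uses a finite automaton where static feedback fails. Nešić and Sontag (1998) measure only $|y|$ and use a dynamic controller for a known plant. Requirement 4 is usually met by a search driven by a controller state (Mårtensson, 1985) or by a time-dependent dither (Scheinker and Krstić, 2013).

We show that the four requirements are compatible if the gain is uniformly continuous. Theorem 4.1 treats nonlinear multivariable systems that start near the reference. Theorem 4.2 treats all initial values for scalar systems with state-independent gain. It gives prescribed performance under a linear growth condition, provided the funnel is initially wide enough. We know of no earlier result that combines requirements 3 and 4, even for the double integrator.

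The idea is to let the plant store what the controller cannot. The error follows a designed motion along which one sample reveals both the current phase and the unknown gain. Communication through the plant goes back to Witsenhausen (1968). The main difficulty in the global result is that a sample may also take such a value by accident, and the controller cannot tell.

Section 2 specifies the systems and the objective. Section 3 constructs the two feedback functions, and Section 4 states the theorems. Section 5 contains an example and Section 6 some open questions. The theorems are proved in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or the induced norm, and $\mathsf u_1,\dots,\mathsf u_m$ is the standard basis of $\mathbb R^m$. We write $\mathbf y=(y,\dots,y^{(r-1)})$, likewise $\mathbf e$, and $\Delta c_k=c_{k+1}-c_k$. For $\rho\ge1$, $\mathcal G_\rho$ is the compact set of real $m\times m$ matrices whose singular values lie in $[1,\rho]$.

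## 2. Problem statement

### 2.1 System class

Let $r\ge2$ and
$$
y^{(r)}=f(d(t),\mathbf y,\eta)+g(t,\mathbf y,\eta)\,u,\qquad \dot\eta=h(\eta,\mathbf y),\quad \eta(0)=\eta^0. \tag{1}
$$
Here $y(t),u(t)\in\mathbb R^m$, the functions $f,g,h$ are continuous, and $d$ is bounded and measurable. The reference belongs to $W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$.

**Assumption 1.** For each $c_0$ there is $c_1$ such that $\|\eta^0\|\le c_0$ and $\sup_{[0,t]}\|\mathbf y\|\le c_0$ imply $\|\eta(t)\|\le c_1$.

Given $\eta^0$ and $y_{\rm ref}$, the pair $(\mathbf y,\eta)$ therefore stays in a compact set $\mathcal X$ for as long as $\|\mathbf e\|\le1$. Let $f_{\max}$ bound $\|f(d(t),\cdot)\|$ on $\mathcal X$ for all $t$.

**Assumption 2.** On $\mathbb R_{\ge0}\times\mathcal X$, the function $g$ is uniformly continuous and takes values in $\mathcal G_\rho$, with $\rho$ known.

The lower bound $1$ on the singular values is a normalisation of the input. Unlike Lanza (2024), we require no definiteness. On the other hand, that paper lets a merely measurable disturbance enter $g$, which Assumption 2 excludes.

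### 2.2 Control objective

Given a bounded Lipschitz function $\varphi\ge0$, the objective is
$$
\varphi(t)\|e(t)\|<1\qquad\text{for all }t\ge0. \tag{2}
$$
The admissible controllers are
$$
u(t)=\beta\,\kappa\!\left(\frac{\|e(t_k)\|}{\beta\tau^r}\right),\qquad t\in[t_k,t_k+\tau), \tag{3}
$$
where $\beta,\tau>0$ and $\kappa:\mathbb R_{\ge0}\to\mathbb R^m$ depends only on $(r,m,\rho)$. Estimates are stated for
$$
E(t):=\sum_{i=0}^{r-1}\tau^i\|e^{(i)}(t)\|.
$$

## 3. Controller design

### 3.1 Preliminary calculations

For $z(t)=e(\tau t)/(\beta\tau^r)$, the closed loop becomes
$$
z^{(r)}(t)=G(t)\,\kappa(\|z(k)\|)+\omega(t),\qquad t\in[k,k+1). \tag{4}
$$
Here $G(t)$ and $\beta\omega(t)$ are the values of $g$ and $f-y_{\rm ref}^{(r)}$ along the solution at time $\tau t$.

First consider $z^{(r)}=w_k$ on $[k,k+1)$. Its solutions are the cardinal splines of degree $r$. Each has a unique expansion $z(t)=\sum_{l\ge0}c_lB(t-l+r)$, where $B$ is the B-spline with knots $0,\dots,r+1$ (Schoenberg, 1973). The numbers $b_i=B(r-i)$, $0\le i<r$, are positive and rational, and their sum is one. With $z_k=z(k)$ and $Mc_k:=\sum_{i<r}b_ic_{k+i}$, we have
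$$
z_k=Mc_k,\qquad w_k=\Delta^rc_k,\qquad\text{and hence}\qquad \Delta^rz_k=Mw_k. \tag{5}
$$

We use the state $x_k=(c_k,\dots,c_{k+r-1})$. It is a fixed invertible linear image of $(z,\dots,z^{(r-1)})(k)$, and this also defines $x_k$ for (4). Three elementary facts are needed.

- **(F1)** Free motion is $x_{k+1}=Ax_k$, where $1$ is the only eigenvalue of $A$.
- **(F2)** Both $x_k$ and $x_{k+r}$ are linear functions of $(z_l,w_l)_{k\le l<k+r}$, because $r$ values determine a polynomial of degree less than $r$.
- **(F3)** The sum $\sum_{k_1\le k<k_2}w_k=\Delta^{r-1}c_{k_2}-\Delta^{r-1}c_{k_1}$ is a linear function of $x_{k_2}-x_{k_1}$.

The next two lemmas concern $m=1$. The first is a special case of the nullification theorem of Artstein and Weiss (2005). We include a proof because we need nonzero gains.

**Lemma 3.1.** There are $n>r$ and nonzero reals $\gamma_0,\dots,\gamma_{n-1}$ such that $w_k=\gamma_kz_k$ gives $x_n=0$ for every $x_0$.

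*Proof.* It suffices to annihilate one given $x_0\ne0$. Doing this repeatedly for a vector in the range of the transition matrix reduces its rank to zero.

While $z_k=0$, take $\gamma_k=1$. By (F2) a nonzero output appears, so we may assume $z_0\ne0$. Put $c_l=0$ for $l>r$. Each of $z_1,\dots,z_r,w_0,\dots,w_r$ is a nonconstant affine function of $c_r$, so all are nonzero for large $c_r$. The gains $\gamma_k=w_k/z_k$, $0\le k\le r$, give $x_{r+1}=0$. ∎

Fix these gains. Set $N=n+r$ and $J=[1/2,2\rho]$, and choose $\chi_0,\dots,\chi_{N-1}$ with
$$
\Delta^r\chi_k=-\gamma_k,\qquad 0\le k<n.
$$

**Lemma 3.2.** Let $c_l(s)$ be smooth in $s\in J$, and put $Z_k=Mc_k$ and $W_k=\Delta^rc_k$. Suppose $Z_k>0$ and $Z_k'>0$ on $J$. Define $\kappa$ on the *window* $Z_k(J)$ by
$$
\kappa(Z_k(s))=W_k(s)/s. \tag{6}
$$
Then, for each gain $s\in[1,\rho]$, the loop $w_k=s\kappa(|z_k|)$ reproduces step $k$ of the motion $c(s)$. If $c_l(s)-\theta\log s$ is independent of $s$ for $k\le l\le k+r$, then the slope of the loop is
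$$
s\kappa'(Z_k(s))=-W_k/\theta,
$$
which does not depend on $s$.

*Proof.* The first claim is (6). Differentiating (6) gives $s\kappa'(Z_k)=(W_k'-W_k/s)/Z_k'$. In the logarithmic case, $W_k'=0$ and $Z_k'=\theta/s$. ∎

On such a window $\kappa$ is an exponential function, so a change of gain only shifts the motion. The gains of Lemma 3.1 can thus be realised exactly without knowing $s$.

### 3.2 A smooth feedback for multivariable systems

Let $N'=N+r+1$. For $j=1,\dots,m$ consider the scalar sequence
$$
\underbrace{0,\dots,0}_{r-1},\ \ \alpha_js,\ \ \big(L(\vartheta_j+l)+\chi_l+\log s\big)_{l=0}^{N-1},\ \ \alpha_j's,\ \ 0,0,\dots \tag{7}
$$
Let $Z_k^j,W_k^j$, $0\le k<N'$, be its outputs and inputs. For positive $\alpha_j,\alpha_j'$, every $Z_k^j$ has positive derivative in $s$.

We now make the windows disjoint. The first and last outputs are $b_{r-1}\alpha_js$ and $b_0\alpha_j's$. Choose $\alpha_j,\alpha_j'>0$ so that these $2m$ windows are disjoint. For the other $k$,
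$$
Z_k^j=L\pi_k(\vartheta_j+\bar l_k)+O(1)\qquad(L\to\infty).
$$
Here $\pi_k>0$ is the total weight that $M$ gives to the $N$ middle entries of (7), and $\bar l_k$ is the weighted mean of their labels $l$. The pairs $(\pi_k,\bar l_k)$ are distinct:

- for $1\le k<r$, $\pi_k<1$ increases strictly and $\bar l_k<r$;
- for $r\le k\le N$, $\pi_k=1$ and $\bar l_k$ increases strictly;
- for $N<k<N+r$, $\pi_k<1$ decreases strictly and $\bar l_k>n>r$.

For generic $\vartheta_j>0$, the numbers $\pi_k(\vartheta_j+\bar l_k)$ are therefore distinct. For large $L$, the $mN'$ windows are then disjoint compact subsets of $(0,\infty)$. With $j+1$ taken cyclically, define
$$
\begin{aligned}
\kappa(Z_k^j(s))&=s^{-1}W_k^j(s)\,\mathsf u_j &&(k<N'-1),\\
\kappa(Z_{N'-1}^j(s))&=(-1)^r\alpha_j'\mathsf u_j+\alpha_{j+1}\mathsf u_{j+1},\\
\kappa(v)&=\alpha_1\mathsf u_1&&(v\text{ near }0).
\end{aligned} \tag{8}
$$
Extend $\kappa$ to a smooth function with compact support in $\mathbb R_{\ge0}$.

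### 3.3 A global feedback for scalar systems

This function has three parts. *Descent windows* lead a suitably prepared state to zero. *Test windows* prepare such a state if a trial gain is nearly correct. Any other nonzero sample causes a *restart* at a larger scale. The scale selects the trial gain, and so replaces the controller state in a search of Mårtensson's type.

The design parameters are chosen in Appendix B, in this order: a large $L$, a small $\varepsilon\in(0,1/L]$, a large integer $R$, and a large positive integer $D\equiv2\pmod{2R}$.

**Descent windows.** Define $q_k=0$ for $k\ge N$ and, recursively backwards,
$$
(-\Delta)^rq_k=\begin{cases}1,&n\le k<N,\\0,&0\le k<n.\end{cases}
$$
Backward summation gives $(-\Delta)^iq_k>0$ for $0\le i<r$ and $k<N$. Since $r\ge2$, the numbers $p_k=Mq_k$ satisfy $p_0>\dots>p_{N-1}>0$. Put
$$
c_k(s)=q_k+\frac{\chi_k+\log s}{L}\quad(0\le k<N),\qquad c_{k+N}(s)=L^{-2}c_k(s), \tag{9}
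$$
and $X(s)=(c_0(s),\dots,c_{r-1}(s))$. For $0\le k<N$ we have $Z_k'>0$ and, uniformly on $J$,
$$
Z_k=p_k+O(1/L),\qquad W_k=\begin{cases}-\gamma_k/L,&k<n,\\(-1)^r+O(1/L),&k\ge n.\end{cases} \tag{10}
$$
At each even *level* $j\in\mathbb Z$, set
$$
\kappa(L^jZ_k(s))=L^jW_k(s)/s,\qquad s\in J,\quad0\le k<N. \tag{11}
$$

**Test windows.** Fix $K\ge2r$ such that every polynomial $\nu$ of degree less than $r$ satisfies
$$
\sum_{i=K}^{K+r}|\nu(i)|\le\frac1{6r}\sum_{i=0}^{K+r}|\nu(i)|. \tag{12}
$$
This holds for large $K$. Indeed, Riemann sums and equivalence of norms give $\max_{[0,K+r]}|\nu|\le C_rK^{-1}\sum_{i=0}^{K+r}|\nu(i)|$.

Choose $\xi_0,\dots,\xi_K>0$ algebraically independent over $\mathbb Q$. Let $P_i,V_i$, $0\le i\le K+r$, be the outputs and inputs of the sequence
$$
\underbrace{0,\dots,0}_{r},\ \xi_0,\dots,\xi_K,\ 0,0,\dots \tag{13}
$$
They are rational linear forms in the $\xi_l$. We have $P_0=0$, $V_0=\xi_0$ and, for $1\le i\le K$,
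$$
V_i=\xi_i+(\text{terms of lower index}),\qquad P_i=b_{r-1}\xi_{i-1}+(\text{terms of lower index}). \tag{14}
$$
The numbers $P_1,\dots,P_{K+r}$ are positive. They are distinct because they involve different sets of the $\xi_l$. Taking $\xi_0$ small, we arrange that $P_i>4\rho P_1$ for $i\ge2$.

For $\sigma\in[1,\rho]$, the *test motion* is (13) with its final zeros replaced by $L^{-1}c_0(\sigma),L^{-1}c_1(\sigma),\dots$. It leads from $0$ to $L^{-1}X(\sigma)$ in $K+r+1$ steps. Its outputs and inputs $P_i^\sigma,V_i^\sigma$ differ from $P_i,V_i$ by $O(1/L)$, and agree with them for $i\le K$.

For odd $j$, define trial gains by $\sigma_{2i+1}=1+(\rho-1)i/R$ for $0\le i<R$, and $\sigma_{j+2R}=\sigma_j$. At each odd level $j$, set
$$
\kappa(v)=L^jV_i^{\sigma_j}/\sigma_j\quad\text{if }|L^{-j}v-P_i^{\sigma_j}|\le\varepsilon,\qquad1\le i\le K+r. \tag{15}
$$
For large $L$, the windows in (11) and (15) are pairwise disjoint.

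**Restarts.** Put $\kappa(0)=0$. If $v>0$ lies in no window, set
$$
\kappa(v)=L^j\xi_0/\sigma_j,\qquad\text{where $j$ is odd and }L^{j-D-1}\le v<L^{j-D+1}. \tag{16}
$$
We call this a restart to level $j$. It is the first input of the test motion at that level.

The resulting function satisfies $\kappa(L^{2R}v)=L^{2R}\kappa(v)$. It is bounded on $[1,L^{2R}]$, so $|\kappa(v)|/v$ is bounded.

## 4. Main results

The first theorem needs no growth condition on the nonlinearities.

**Theorem 4.1.** Let $r\ge2$, $m\ge1$, $\rho\ge1$, and let $\kappa$ be the smooth function (8). There are $C,\delta>0$, depending only on $(r,m,\rho)$, with the following property.

Let (1) satisfy Assumptions 1 and 2, and let $\beta>(f_{\max}+\|y_{\rm ref}^{(r)}\|_\infty)/\delta$. Then there is $\tau^*>0$ such that, if $\tau\le\tau^*$ and $E(0)\le\delta\beta\tau^r$, every maximal solution of (1), (3) is global and satisfies
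$$
E(t)\le C\beta\tau^r,\qquad\|u(t)\|\le C\beta\qquad(t\ge0).
$$
In particular, (2) holds if in addition $C\beta\tau^r\|\varphi\|_\infty<1$.

The initial condition holds when $\mathbf e(0)=0$. It is the analogue of the start on the reference in Lanza (2024). The second theorem allows arbitrary initial values.

**Theorem 4.2.** Let $r\ge2$, $m=1$ and $\rho\ge1$. The parameters in Section 3.3 and constants $C,\mu,\delta>0$ can be chosen, depending only on $(r,\rho)$, so that the following holds for every $\beta>0$. Let $g=g(t)$ be uniformly continuous with $1\le|g|\le\rho$. Let $\tau$ be so small that $|g(t)-g(t')|\le\delta$ whenever $|t-t'|\le\tau$.

**(a)** Suppose (3) is evaluated at $|e(t_k)+\zeta_k|$, with measurement errors $\zeta_k$. On its interval of existence, every solution satisfies
$$
E(t)\le C\Big(\mathrm e^{-\mu t/\tau}E(0)+\tau^r\operatorname*{ess\,sup}_{[0,t]}\big|f-y_{\rm ref}^{(r)}\big|+\max_{t_k\le t}|\zeta_k|\Big), \tag{17}
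$$
where $f$ is evaluated along the solution.

**(b)** Suppose that $\zeta=0$ and, for some $c>0$,
$$
|f|\le c(1+\|\mathbf y\|+\|\eta\|),\qquad\|\eta(t)\|\le c\big(1+\|\eta^0\|+\sup\nolimits_{[0,t]}\|\mathbf y\|\big).
$$
Then there are $\tau^*,C'>0$, independent of the initial values, such that for $\tau\le\tau^*$ every maximal solution is global and
$$
E(t)\le\big(C\mathrm e^{-\mu t/\tau}+C'\tau\big)E(0)+C'\tau^r(1+\|\eta^0\|). \tag{18}
$$
For any initial value with $C\varphi(0)|e(0)|<1$, objective (2) holds for all sufficiently small $\tau$. If $\varphi(0)=0$, this covers every initial value.

The proofs are in Appendices A and B. For $f=0$, $y_{\rm ref}=0$, $\zeta=0$ and constant $g$, estimate (17) is global exponential stability of $y^{(r)}=gu$, uniformly in $1\le|g|\le\rho$. In Theorem 4.2 the input can initially be of order $\tau^{-r}E(0)$.

**Remark 4.1.** No continuous $\kappa$ can satisfy Theorem 4.2. Consider $y^{(r)}=\kappa(|y(k)|)$. A zero $v>0$ of $\kappa$ gives the equilibrium $y\equiv v$. Without such a zero, a continuous $\kappa$ does not change sign. If, say, $\kappa\ge0$, then no solution with $y^{(r-1)}(0)>0$ converges.

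**Remark 4.2.** The hold is the source of contraction. Without sampling, $y^{(r)}=G\kappa(\|y\|)$ with constant $G$ and locally Lipschitz $\kappa$ preserves volume. It therefore has no asymptotically stable equilibrium or cycle. With the hold, a scalar step with loop slope $\gamma$ has Jacobian determinant $1-(-1)^r\gamma/r!$, which can vanish.

## 5. Numerical example

We carry out the construction of Section 3.2 for $\ddot z=gu$ with $1\le|g|\le10$ and unit sampling period. All values can be checked by hand. Here $b_0=b_1=1/2$, and a step with loop slope $\gamma$ has the matrix
$$
F(\gamma)=\begin{pmatrix}0&1\\\gamma/2-1&\gamma/2+2\end{pmatrix}.
$$
No constant slope is stabilising, since $\det F=1-\gamma/2$ and $\det(I-F)=-\gamma$. However, $F(2)F(-5/2)F(2)=0$.

Write $s=|g|$ and $a=\log s$, and repeat the coefficients
$$
0,\quad0.02s,\quad20+a,\quad25+a,\quad28+a,\quad33.5+a,\quad37+a,\quad0.4s.
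$$

| $k$ | $Z_k(s)$ | interval containing $Z_k([1,10])$ | $W_k(s)$ |
|---|---|---|---|
| 0 | $0.01s$ | $[0.01,\,0.1]$ | $20+a-0.04s$ |
| 1 | $10+a/2+0.01s$ | $[10,\,11.3]$ | $-15-a+0.02s$ |
| 2 | $22.5+a$ | $[22.5,\,24.9]$ | $-2$ |
| 3 | $26.5+a$ | $[26.5,\,28.9]$ | $2.5$ |
| 4 | $30.75+a$ | $[30.7,\,33.1]$ | $-2$ |
| 5 | $35.25+a$ | $[35.2,\,37.6]$ | $-40.5-a+0.4s$ |
| 6 | $18.5+a/2+0.2s$ | $[18.7,\,21.7]$ | $37+a-0.8s$ |
| 7 | $0.2s$ | $[0.2,\,2]$ | $0.42s$ |

The intervals are disjoint, so (6) defines $\kappa$ on small neighbourhoods of the windows. For instance, $\kappa(v)=-2\mathrm e^{22.5-v}$ on window 2. Set $\kappa=0.02$ on $[0,0.005]$.

Starting from rest, $\operatorname{sign}(g)z$ enters this eight-step cycle after one step. The loop slopes on windows 2, 3 and 4 are $2$, $-5/2$ and $2$. Hence the monodromy matrix of the cycle is zero for every admissible $g$.

## 6. Conclusion and outlook

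For uniformly continuous gains with known bounds and a start near the reference, sample-and-hold tracking with prescribed performance needs only a fixed function of the current error norm. This holds for every relative degree $r\ge2$ and unknown control directions. For scalar systems with state-independent gain, the same information gives a global input-to-state estimate.

These results concern the information needed for control. The constants may be very large, the tolerances very small, and no explicit sampling rate is derived. We do not know whether one sample suffices for merely measurable positive definite gains with an arbitrary ratio of bounds. We also do not know whether Theorem 4.2 extends to $m\ge2$.

## Appendix A. Proof of Theorem 4.1

*Step 1: the cycle.* Consider (4) with $\omega=0$ and constant $G\in\mathcal G_\rho$. Put $s_j=\|G\mathsf u_j\|\in[1,\rho]$ and $\mathsf n_j=G\mathsf u_j/s_j$. Multiply the first $N'$ entries of (7), evaluated at $s=s_j$, by $\mathsf n_j$. Concatenate these blocks cyclically in $j$.

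The nonzero entries of consecutive blocks are separated by $r-1$ zeros. The sample at step $k$ of block $j$ is therefore $Z_k^j(s_j)\mathsf n_j$. For $k<N'-1$, the input required by (5) is $W_k^j(s_j)\mathsf n_j$. At the last step it is $G((-1)^r\alpha_j'\mathsf u_j+\alpha_{j+1}\mathsf u_{j+1})$. By (8), the feedback supplies exactly these inputs.

We obtain a periodic solution through $X_G=(0,\dots,0,\alpha_1G\mathsf u_1)$. The zero state is mapped to $X_G$ in one step.

*Step 2: contraction.* Along block $j$, the linearised input is a scalar multiple of $\mathsf n_j\mathsf n_j^\top$ applied to the output variation. By Lemma 3.2 with $\theta=1$, the scalars at steps $r,\dots,r+n-1$ are $\gamma_0,\dots,\gamma_{n-1}$. At the last step the scalar is zero.

Thus the variation along $\mathsf n_j$ is annihilated, while the orthogonal variation moves freely. The derivative over block $j$ is $A^{N'}\otimes(I-\mathsf n_j\mathsf n_j^\top)$. Over a full cycle it is
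$$
A^{mN'}\otimes Q_G,\qquad Q_G=(I-\mathsf n_m\mathsf n_m^\top)\cdots(I-\mathsf n_1\mathsf n_1^\top).
$$
The matrix $Q_G$ is one sweep of the projection method of Kaczmarz (1937). If $\|Q_Gv\|=\|v\|$, then every projection fixes $v$. So $v$ is orthogonal to all columns of $G$, and $v=0$. By compactness, $\max_{\mathcal G_\rho}\|Q_G\|<1$.

Powers of $A$ grow polynomially by (F1). Hence there is a multiple $S$ of $mN'$ such that the $S$-step map $\Pi_G$ satisfies $\|\Pi_G'(X_G)\|\le1/4$ for all $G\in\mathcal G_\rho$. This map is smooth in $(G,x)$. Therefore some $\delta_0>0$, independent of $G$, satisfies
$$
\|x-X_G\|\le\delta_0\quad\Longrightarrow\quad\|\Pi_G(x)-X_G\|\le\delta_0/2. \tag{19}
$$

*Step 3: perturbations.* In (4), suppose that $G(t)\in\mathcal G_\rho$ and
$$
\|G(t)-G(t')\|\le\delta\ \text{ for }|t-t'|\le1,\qquad\|\omega\|_\infty\le\delta,\qquad\sum_{i<r}\|z^{(i)}(0)\|\le\delta.
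$$
The map $z\mapsto\kappa(\|z\|)$ is bounded and globally Lipschitz. Thus $x_1=X_{G(1)}+O(\delta)$, and
$$
x_{k+S}=\Pi_{G(k)}(x_k)+O(\delta),\qquad X_{G(k+S)}=X_{G(k)}+O(\delta).
$$
For small $\delta$, induction with (19) gives $\|x_k-X_{G(k)}\|\le\delta_0$ for $k=1,1+S,1+2S,\dots$. The right-hand side of (4) is bounded, so $\sum_{i<r}\|z^{(i)}(t)\|\le C$ for all $t$. The same conclusion holds on a finite interval, by extending $G$ as a constant and $\omega$ as zero.

*Step 4: the nonlinear system.* Enlarge $C$ so that it also bounds $\kappa$, which gives $\|u\|\le C\beta$. For $\tau\le1$ we have $\|\mathbf e\|\le\tau^{1-r}E$, so $\|\mathbf e(0)\|<1$ for small $\tau$.

As long as $\|\mathbf e\|\le1$, the solution stays in $\mathcal X$ and $\|\omega\|\le\delta$. Moreover, $\dot{\mathbf y}$ and $\dot\eta$ are bounded independently of $\tau$. By Assumption 2, the gain along the solution then has a modulus of continuity independent of $\tau$.

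For small $\tau$, Step 3 therefore applies. It gives $E\le C\beta\tau^r$, and hence $\|\mathbf e\|\le C\beta\tau\le1/2$. So $\|\mathbf e\|$ never reaches $1$. The solution remains in $\mathcal X$ and is global. ∎

## Appendix B. Proof of Theorem 4.2

Replacing $z$ by $-z$ if necessary, we assume $g>0$.

An *orbit* is a solution of (5) such that, for one constant $s\in[1,\rho]$, every pair $(|z_k|,w_k/s)$ lies in the closure of the graph of $\kappa$. Taking the closure only adds the one-sided limits of (16). Each step of an orbit is thus a window step, a restart, or a step with $z_k=w_k=0$. No restart occurs in the interior of a window.

Let $\ell_k$ be the level of the window, the target level of the restart, or $-\infty$, respectively. We use two further terms.

- A restart to level $j$ at time $k$ is *clean* if $\|x_k\|\le L^{j-D+1}$.
- An *ordered run* consists of $r+1$ consecutive steps with positive outputs in the test windows $i,i+1,\dots,i+r$ of one level, where $1\le i\le K-r$.

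Steps 1–5 show that every orbit tends to zero. In these steps, $C$ and the constants in $O(\cdot)$ do not depend on $L,\varepsilon,R,D$. By construction and (F2),
$$
|z_k|+|w_k|\le CL^{\ell_k},\qquad\|x_k\|\le CL^{\bar\ell_k},\quad\text{where }\bar\ell_k:=\max_{k-r\le l<k}\ell_l\ \ (k\ge r). \tag{20}
$$
Window steps also satisfy $|z_k|\ge L^{\ell_k}/C$.

*Step 1: stagnation forces an ordered run.* We claim that for all sufficiently large $L$, and all admissible $\varepsilon,R,D$, every orbit with $\bar\ell_k$ eventually equal to an integer $j$ contains an ordered run.

Suppose there are counterexamples along a sequence $L\to\infty$. Divide each by $L^j$ and discard an initial segment. Then all steps have level at most $j$, and any $r$ consecutive steps include one of level $j$. The states are uniformly bounded, and steps of lower level have $(z_k,w_k)=O(1/L)$.

The *type* of a step records whether it is of lower level, a restart to level $j$, or a window step of level $j$. In the last case it also records the window index and the sign of $z_k$. Pass to a diagonal subsequence along which the parity of $j$ is fixed and, for each $k$, the type stabilises and $(x_k,w_k)$ converges. The limit is a bounded solution of (5).

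*Step 1.a: $j$ is even.* In descent window $i$, the input is $(s/\hat s)W_i(\hat s)$ for some $\hat s\in J$, and $s/\hat s\ge1/(2\rho)$. By (10), each step of the limit has one of the forms
$$
z_k=w_k=0;\qquad |z_k|=p_i,\ w_k=0\ \ (i<n);\qquad |z_k|=p_i,\ (-1)^rw_k\ge\tfrac1{2\rho}\ \ (i\ge n).
$$
By (F3), the third form occurs only finitely often. Afterwards $z$ is a bounded polynomial, hence constant. The constant is nonzero because steps of level $j$ recur. So the limit eventually remains in one window $i<n$ with one sign.

The counterexamples therefore have arbitrarily long stays in this window with this sign. During such a stay, $L(z_k\mp p_i)$ is bounded independently of $L$. Meanwhile $Lw_k$ has a fixed sign and modulus at least $|\gamma_i|/(2\rho)>0$.

Sum $L\Delta^rz_k=LMw_k$ over those $k$ for which steps $k,\dots,k+r$ belong to the stay. The left side telescopes and is uniformly bounded, because $\Delta^{r-1}$ annihilates constants. The modulus of the right side grows linearly with the length of the stay. This is a contradiction.

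*Step 1.b: $j$ is odd.* We may assume $s/\sigma_j\to\lambda>0$. Each step of the limit is either $(0,0)$ or of the form
$$
(z_k,w_k)=(\pm P_i,\lambda V_i),\qquad0\le i\le K+r.
$$
Call $i$ its index; index $0$ is a restart. It suffices to find an ordered run in the limit, since the counterexamples then eventually contain it too.

By (F2), the limit has finitely many states. Choose $k_2\ge k_1+3r$ with $x_{k_1}=x_{k_2}$. Let $\nu(i)$ count the steps of index $i$ in $[k_1,k_2)$. By (F3), $\sum_i\nu(i)V_i=0$. Comparing coefficients of $\xi_l$ gives $\Delta^r\nu(l)=0$ for $0\le l\le K$. Thus $\nu$ is a nonzero polynomial of degree less than $r$.

This has two consequences. First, at least $K+2-r\ge r+2$ of the linearly independent forms $V_0,\dots,V_K$ occur. Second, by (12), at most $(k_2-k_1)/(6r)$ steps in $[k_1,k_2)$ have index at least $K$. Hence some stretch of $3r$ consecutive steps contains no such step.

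Next we show that $\lambda$ is rational. Put $v_k=w_k/\lambda$. In the identity
$$
\Delta^rz_k=\lambda Mv_k, \tag{21}
$$
both $\Delta^rz_k$ and $Mv_k$ are rational linear forms in the $\xi_l$. Every $v_k$ lies in the rational span of $v_0,\dots,v_{r-2}$ and the forms $Mv_l$. By the first consequence, two of these forms, say $Mv_k$ and $Mv_l$, are linearly independent.

By algebraic independence, $(\Delta^rz_k)(Mv_l)=(\Delta^rz_l)(Mv_k)$ is an identity of polynomials over $\mathbb Q$. The linear form $Mv_k$ is irreducible and does not divide $Mv_l$, so it divides $\Delta^rz_k$. Hence $\lambda\in\mathbb Q$, and we may compare coefficients in (21).

Take steps $k,\dots,k+r$ in the stretch. At least one of the first $r$ has an index; let $i$ be the largest of their indices. By (14) and positivity of the $b_l$, the highest variable in $\lambda Mv_k$ is $\xi_i$, with positive coefficient. The outputs $z_k,\dots,z_{k+r-1}$ contain only lower variables. Therefore the highest variable of $z_{k+r}$ is $\xi_i$, with positive coefficient. By (14), $z_{k+r}=+P_{i+1}$.

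Consequently, the last $2r$ steps of the stretch have positive outputs and consecutive indices in $[1,K-1]$. They contain an ordered run. This proves the claim.

Now fix $L$ large enough for Step 1 and for the separation of windows and scales used below.

*Step 2: descent.* There is $\delta_0>0$ such that an orbit tends to zero once
$$
\|L^{-j}x_k-X(s)\|\le\delta_0\qquad\text{for some $k$ and some even }j. \tag{22}
$$
Indeed, for $s\in[1,\rho]$ the motion (9) passes through the interiors of its windows. The $N$-step map is therefore smooth in $(s,x)$ near $x=X(s)$. It sends $X(s)$ to $L^{-2}X(s)$. Its derivative in $x$ vanishes there, by Lemma 3.1 and Lemma 3.2 with $\theta=1/L$.

For small $\delta_0$, uniformly in $s$, this map sends the $\delta_0$-ball around $X(s)$ into the $L^{-2}\delta_0$-ball around $L^{-2}X(s)$. Since (11) is invariant under scaling by $L^2$, the argument can be iterated.

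*Step 3: outcome of a test.* For sufficiently small $\varepsilon$, each of the following events implies that the orbit either tends to zero or makes a clean restart to level $j+D$:

- **(A)** an ordered run at level $j$;
- **(B)** a restart to level $j$ at a time $k$ with $\|x_k\|\le CL^{j-1}$, where $C\ge1$ is the constant in (20).

Divide the orbit by $L^j$, and write $\sigma=\sigma_j$. Note that a restart from a state of size $O(1)$, with output in $[P_1/(2\rho),\,2\max_iP_i]$, is a clean restart to level $j+D$. This follows from (16) for large $L$.

In case (A), compare (5) for the orbit and for the test motion. This gives
$$
|s/\sigma-1|\,|MV_i|\le2^r\varepsilon.
$$
Since $MV_i\ne0$ by (14), we have $s-\sigma=O(\varepsilon)$. By (F2), the state is within $O(\varepsilon)$ of the test motion.

Inductively, each remaining step $l$ of the test has output $P_l^\sigma+O(\varepsilon)$. It is therefore either a step in test window $l$ or a clean restart to level $j+D$. If no restart occurs, the final state is
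$$
L^{-1}X(\sigma)+O(\varepsilon)=L^{-1}\big(X(s)+O(L\varepsilon)\big).
$$
Fix $\varepsilon$ so small that this implies (22) at level $j-1$.

In case (B), the next output is $P_1s/\sigma+O(1/L)$, which lies in $[P_1/(2\rho),2\rho P_1]$. The only window that meets this interval is test window 1. If the step is a restart, it is a clean restart to level $j+D$.

Otherwise $s/\sigma=1+O(1/L)$, and the state is within $O(1/L)$ of the test motion. The same induction then gives either a clean restart to level $j+D$ or an ordered run through windows $1,\dots,r+1$. The latter is case (A).

*Step 4: a clean restart leads to convergence.* Suppose a clean restart to level $j$ occurs and $|s-\sigma_j|\le\rho/R$. After division by $L^j$, the orbit deviates from the test motion by $O(1/R+L^{1-D})$ for as long as it follows the test windows.

Fix $R$ and then $D$ so large that this deviation is less than $\varepsilon$. The orbit then passes through the interior of every test window. It reaches (22) as in Step 3, and so tends to zero.

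Now suppose an orbit makes a clean restart to level $j$ but does not tend to zero. Every clean restart is an instance of (B). So the orbit makes clean restarts to all levels $j+iD$, $i\ge0$. Since $D\equiv2\pmod{2R}$, their trial gains run through all $R$ values. One of these is within $\rho/R$ of $s$, which is a contradiction.

*Step 5: every orbit tends to zero.* Suppose some orbit does not. By Steps 3 and 4, neither (A) nor (B) ever occurs along it.

If $\ell_k>\bar\ell_k$ for some $k\ge r$, then $\|x_k\|\le CL^{\ell_k-1}$ by (20). This state is too small for a window step of level $\ell_k$, so (B) would occur. Hence $\ell_k\le\bar\ell_k$ for all $k\ge r$, and $\bar\ell_k$ is nonincreasing.

By (20), $\bar\ell_k$ does not tend to $-\infty$. So it is eventually equal to an integer, and Step 1 yields (A). This is a contradiction.

*Step 6: proof of (a).* The function $\kappa$ is now fixed, and constants may depend on it. We use a standard compactness argument for homogeneous inclusions, cf. Levant (2005).

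Let $\bar\omega$ bound both $|\omega|$ and the scaled measurement errors $|\zeta_k|/(\beta\tau^r)$. Linear growth of $\kappa$ gives
$$
\|x_{k+1}\|+\sup_{k\le t\le k+1}\sum_{i<r}|z^{(i)}(t)|\le C(\|x_k\|+\bar\omega). \tag{23}
$$

We claim there are $H\in\mathbb N$ and $\delta>0$ with the following property. If $G(t)\in[1,\rho]$ oscillates by at most $\delta$ on unit intervals and $\bar\omega<\delta\|x_0\|$, then $\|x_k\|\le\|x_0\|/2$ for some $1\le k\le H$.

Otherwise, take counterexamples with $H\to\infty$ and $\delta\to0$. Scaling by powers of $L^{2R}$, assume $1\le\|x_0\|\le L^{2R}$. By (23), the states and inputs converge at every step along a subsequence. Along a further subsequence, $G$ converges locally uniformly to a constant. The limit is an orbit with $\|x_k\|\ge1/2$ for all $k$, contrary to Step 5.

Define times $k_0=0<k_1<\cdots$ as follows. If $\bar\omega<\delta\|x_{k_i}\|$, let $k_{i+1}\le k_i+H$ be a time at which the norm has halved. Otherwise let $k_{i+1}=k_i+1$, in which case $\|x_{k_{i+1}}\|\le C\bar\omega$ by (23). By induction,
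$$
\|x_{k_i}\|\le\max\{2^{-i}\|x_0\|,\,C\bar\omega\}.
$$
Applying (23) at most $H$ times between these instants gives
$$
\sum_{i<r}|z^{(i)}(t)|\le C\big(2^{-t/H}\|x_0\|+\bar\omega\big).
$$
By causality, only perturbations up to time $t$ matter. Multiplying by $\beta\tau^r$ and rescaling time yields (17) with $\mu=(\log2)/H$.

*Step 7: proof of (b).* Let $\tau\le1$ and $\bar E(t)=\sup_{[0,t]}E$. The growth conditions give, on $[0,t]$,
$$
\tau^r\big|f-y_{\rm ref}^{(r)}\big|\le c'\big(\tau^r(1+\|\eta^0\|)+\tau\bar E(t)\big),
$$
where $c'$ is independent of $\tau$ and of the initial values. If $Cc'\tau\le1/2$, then (17) implies
$$
\bar E(t)\le2CE(0)+2Cc'\tau^r(1+\|\eta^0\|).
$$
Hence $\mathbf y$ and $\eta$ are bounded, and the solution is global. Substituting this bound back into (17) proves (18).

Finally, $\varphi(t)\mathrm e^{-\mu t/\tau}\le\varphi(0)+\|\dot\varphi\|_\infty\tau/\mu$, and $E(0)\to|e(0)|$ as $\tau\to0$. Therefore (18) gives
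$$
\limsup_{\tau\to0}\ \sup_{t\ge0}\varphi(t)|e(t)|\le C\varphi(0)|e(0)|<1.\qquad∎
$$
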